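\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\weff}{\omega_{\mathrm{eff}}}
\newcommand{\wmed}{\omega_{\mathrm{med}}}
\newcommand{\emed}{\epsilon_{\mathrm{med}}}
\newcommand{\bw}{\bm\omega}

\title{Adapting to Sources of Unknown Quality in\\ Reinforcement Learning from Multi-Source Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

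\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback pools labels from sources of unequal and unknown quality. The existing regret bound for $K$ episodes and $M$ sources, $\tilde O(\sqrt{K/M}+\omega)$, needs a known imperfection budget $\omega$ that covers every source, so one bad source makes it vacuous. We give each source its own budget $\omega_m$, which caps its error in each episode at $\omega_m/K$. For every budget profile, the optimal regret in fixed dimension is, up to logarithms,
\[
\sqrt{K/M}+\operatorname{median}(\omega_1,\dots,\omega_M)+\frac1M\sum\nolimits_{m}\min\{\omega_m,\sqrt K\}.
\]
Our main result determines when this rate can be reached without knowing the budgets. If each source follows a fixed reward, one algorithm reaches it for all profiles at once. The algorithm handles general function approximation and unknown transitions, and it sets its exploration by measuring how much of the disagreement among sources repeats on fresh data. If sources may depend on the history, no such algorithm exists. Regret $B$ with perfect sources then forces regret of order $\alpha^2K/B$ when a fraction $\alpha$ of them is bad, and we find this tradeoff for every profile.
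\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a policy on comparisons between trajectories. The comparisons are usually labeled by a panel of annotators and automated judges. Some panel members track the intended objective closely, some are biased, and a few may be useless. The learner is seldom told which are which, or how many there are of each kind.

\citet{shi2026} introduced a regret model for this situation. In each of $K$ episodes, $M$ sources label one comparison, and each source deviates from an ideal oracle by at most $\omega$ in total. They give an upper bound $\tilde O(\sqrt{K/M}+\omega)$ and a lower bound of the same order. Their bound is governed by the worst source, and their algorithm needs an upper bound on $\omega$. They leave parameter-free adaptation open.

We study a panel with an arbitrary, unknown profile of budgets $(\omega_1,\dots,\omega_M)$. The difficulty is deciding when to stop exploring. After $n$ comparisons, a perfect panel has error $1/\sqrt{Mn}$. A fraction $\alpha$ of bad sources can move even a robust aggregate by about $\alpha/\sqrt n$, while each of them stays within its own sampling noise. Confidence intervals that guard against this give up the gain from $M$, and narrow intervals can exclude the best policy. Moreover, no valid confidence interval adapts to an unknown $\alpha$ at the estimation rate \citep{luo2024,wang2026}. We show that regret can adapt nonetheless when the sources are stationary. Our contributions are the following.

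\begin{itemize}
\item \textbf{The optimal rate for every profile.} Let $\weff$ be the median budget plus the average of the budgets truncated at $\sqrt K$. Regret $\tilde\Omega(\sqrt{K/M}+\weff)$ is unavoidable, even for a learner that knows the profile up to permutation (Theorem~\ref{thm:lb}).

\item \textbf{An algorithm that needs no budget information.} For stationary sources and a class of $N$ comparison functions with eluder dimension $d$, we obtain regret
\[
\tilde O\big(\sqrt{dK\log N/M}+\sqrt d\,\weff+d\log N+E_P\big)
\]
for all profiles at once (Theorem~\ref{thm:main}). Here $E_P$ is the cost of learning the transitions when rewards are known. It does not interact with the budgets.

\item \textbf{The price of adaptation for history-dependent sources.} Under the same budgets, sources with memory make this guarantee impossible. We determine, up to logarithms and for every profile, how the regret trades off against the regret with perfect sources (Theorems~\ref{thm:price} and~\ref{thm:hist}).

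\item \textbf{Technical analysis.} The main tool is a retest audit, which correlates the residuals of the sources across two independent samples. All sources see the same random trajectories, and these may never repeat, so the audit statistic need not concentrate. We prove that the audit is sound by an anti-concentration argument.
\end{itemize}

These results have two consequences for the design of a panel. While a majority is accurate, any other source adds at most about $\sqrt K/M$ to the regret, however wrong it is. Also, stationarity matters when quality is unknown. Suppose a tenth of the panel is bad, and the learner must have regret $\tilde O(\sqrt{K/M})$ on perfect panels. Its best possible regret is about $\sqrt K$ if the bad sources are stationary, and about $\min\{K,\sqrt{KM}\}$ if they have memory.

Section~\ref{sec:model} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:results} the theorems. All proofs are in the appendices.

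\section{Related Work}

Four lines of work bear on our results.

\textbf{Preference-based RL with imperfect sources.} \citet{chen2022} analyze a single ideal source under general function approximation. \citet{shi2026} is the closest work, and we keep its protocol and regret. \citet{hosseini2026} study preference-based RL with experts of differing reliability. \citet{bhat2026} study bandits with unbiased sources of unknown variance. In our problem the unknown quantity is the bias.

\textbf{Byzantine agents.} Learning from untrusted batches originates with \citet{qiao2018}. \citet{mitra2022} obtain per-agent regret $\tilde O((\alpha+M^{-1/2})\sqrt{dK})$ in finite-armed linear bandits with a fraction $\alpha$ of adversarial agents, and \citet{chen2023} treat tabular RL. These algorithms take $\alpha$ as an input and assume that the other agents are exact. We show that knowledge of $\alpha$ is necessary for this rate against history-dependent sources and unnecessary against stationary ones.

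\textbf{Unknown corruption and misspecification.} With one source, elimination adapts to unknown misspecification at the cost of a factor $\sqrt d$ \citep{lattimore2020}. Model selection adapts to unknown corruption \citep{wei2022}, although stronger attacks impose a price \citep{bogunovic2021}. Applied to the averaged label, such guarantees depend on the untruncated mean budget, which is of order $\alpha K$ in the example above. Our design uses the uncertainty weights of \citet{he2022} and \citet{ye2023} and the induction on estimated gaps of \citet{agarwal2014}. Our fitting step adapts the resilience criterion of \citet{steinhardt2018}.

\textbf{Adaptive robust inference.} Our two kinds of sources are sequential analogues of mean-shift contamination and Huber contamination. \citet{kotekal2025} find the estimation rate under mean shifts, and Theorem~\ref{thm:lb} uses the same idea of indistinguishable mixtures. With $M$ clean Gaussian observations and unknown $\alpha$, a valid confidence interval must have length of order $M^{-1/4}$ under mean shifts \citep{wang2026} and $1/\sqrt{\log M}$ under Huber contamination \citep{luo2024}. The $M^{-1/4}$ scale and the separation between the two models for inference are due to those papers. We show that this polynomial loss in interval length causes no loss in regret.

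\section{Problem Formulation}\label{sec:model}

Notation: We write $[M]=\{1,\dots,M\}$ and $\nu(f)=\E_{x\sim\nu}f(x)$. The letters $c,C$ denote positive absolute constants that may change between uses. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $K,M,H,d,1/\delta$. We assume $K\ge2$.

We consider an episodic MDP with horizon $H$ and finite state and action spaces of arbitrary size. Policies may depend on the history within an episode. In episode $k$ the learner chooses $\pi_k$ and observes a \emph{comparison} $x_k=(\tau_k,\tau_{k,0})$, made of independent rollouts of $\pi_k$ and a fixed reference policy $\pi_0$. Let $\nu_\pi$ be the law of the comparison under $\pi$, supported on a known set $\X$. The ideal preference probability is $q^*(\tau,\tau_0)=\sigma(R^*(\tau)-R^*(\tau_0))$, for a link $\sigma$ and a trajectory reward $R^*$.

The learner knows a class $\F\subseteq[0,1]^\X$ of size $N\ge2$ that contains $q^*$. Let $d\ge1$ bound its eluder dimension at scale $1/K$ \citep{russo2013}. This means the following. If $e\ge1/K$, and $x_1,\dots,x_l$ is a sequence in which every $i$ has some $h\in\F-\F$ with $\sum_{j<i}h(x_j)^2\le e^2<h(x_i)^2$, then $l\le d$. An infinite class can be replaced by a $1/K$-cover in the supremum norm drawn from the class. This adds at most $1$ to each budget below and at most $2$ to the regret.

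\subsection{Sources with Unequal Imperfection}

Given the past and $x_k$, the sources return independent labels $y_k^m\sim\mathrm{Ber}(p_k^m(x_k))$, $m\in[M]$. Source $m$ has \emph{budget} $\omega_m\in[0,K]$ if
\begin{equation}\label{eq:budget}
|p_k^m(x)-q^*(x)|\le\epsilon_m\triangleq\omega_m/K\qquad\text{for all $k$ and all $x$ that can occur.}
\end{equation}
The sources are \emph{stationary} if each $p_k^m$ equals a fixed function $p^m$, which need not belong to $\F$. They are \emph{history-dependent} if $p_k^m$ may depend on the first $k-1$ episodes. An instance has \emph{profile} $\bw=(\omega_1,\dots,\omega_M)$ if \eqref{eq:budget} holds after some permutation of the sources. Sort the budgets as $\omega_{(1)}\ge\dots\ge\omega_{(M)}$, and define
\[
\wmed\triangleq\omega_{(\lceil M/2\rceil)},\qquad
\weff\triangleq\wmed+\frac1M\sum_{m=1}^M\min\{\omega_m,\sqrt K\}.
\]
More than half of the sources have $\epsilon_m\le\emed\triangleq\wmed/K$.

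\begin{remark}[Relation to the common budget]
In \citet{shi2026}, source $m$ applies the link to a fixed reward $R^m$, and its total deviation is at most $\omega$ along every sequence of comparisons. Repeating the worst comparison shows that such a source is stationary with budget $\omega$ in our sense. That paper also discusses history-dependent deviations, which a cumulative budget allows to concentrate in a few episodes. Our lower bounds apply to that larger model. Our upper bounds use \eqref{eq:budget}.
\end{remark}

\begin{example}[A few unreliable annotators]
Suppose a fraction $\alpha<1/2$ of the sources is arbitrary and the others have budget $\omega$. The smallest common budget can be of order $K$, whereas $\weff\le2\omega+\alpha\sqrt K$.
\end{example}

\subsection{Performance Metric}

For $f\in\F$ let $\gap_f(\pi)=\max_{\pi'}\nu_{\pi'}(f)-\nu_\pi(f)$. The regret is $\Reg(K)=\sum_{k=1}^K\gap_{q^*}(\pi_k)$. The transitions enter our bounds only through the following quantity.

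\begin{definition}[Planner]
A planner runs for $n\le K$ episodes. In episode $t$ it is shown a function $g_t:\X\to[0,1]$, which may depend on the past. It chooses $\pi_t$ and observes $x_t\sim\nu_{\pi_t}$. It has \emph{cost} $E_P$ if $\sum_t[\max_\pi\nu_\pi(g_t)-\nu_{\pi_t}(g_t)]\le E_P$ with probability at least $1-\delta/(2K)$.
\end{definition}

Known transitions give $E_P=0$. Appendix~\ref{app:linear} gives a planner for unknown linear mixture transitions.

\section{Algorithm Design}\label{sec:alg}

We first describe the idea informally, for one unknown mean. Give each source $n$ comparisons, and let $\mu_m$ be its expected residual relative to our estimate, in units of $1/\sqrt n$. The residuals roughly sum to zero. If the estimate is wrong, the accurate sources share a residual, which the fraction $\alpha$ of bad sources must cancel. By Cauchy--Schwarz, the error is then at most about $\sqrt{\alpha v/n}$, where $v=\frac1M\sum_m\mu_m^2$.

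For stationary sources, multiplying residuals from two independent samples estimates $v$ to accuracy $M^{-1/2}$. After clipping, this estimate is at most about $\alpha+M^{-1/2}$. The fraction $\alpha$ is still unknown, but
\[
\sqrt{\alpha v/n}\le v\sqrt K/n+\alpha/\sqrt K.
\]
The first term is observable and sums to $\tilde O(v\sqrt K)$ over $n$. The second can be ignored at a total cost of $\alpha\sqrt K$. Both costs are within the target rate.

Algorithm~\ref{alg:main} implements this with a regret \emph{allowance} $B$, which doubles when the sources disagree reproducibly. For a sufficiently large absolute constant $C_0$, set
\begin{gather*}
L=\lceil C_0\log(KM/\delta)\rceil,\qquad \Lambda=L+2\log N,\qquad\beta=L^5,\qquad D=19d\lceil\log_2K\rceil^3,\\
B_0=2\sqrt{DK\Lambda/M}+200D\Lambda+E_P.
\end{gather*}
A \emph{run} with allowance $B\ge B_0$ consists of phases $n=1,2,4,\dots$. Phase $n$ uses
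\[
r=\frac B{\sqrt{Dn}},\qquad v=\frac B{\sqrt{DK}},\qquad\kappa=\sqrt{\frac Dn},\qquad\theta=L^3(v+r^2).
\]

\begin{algorithm}[t]
\caption{RL with Retest Audits}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $B\gets B_0$. Halt as soon as $K$ episodes have been played.
\STATE Start a run with $\V_1\gets\F$.
\FOR{$n=1,2,4,\dots$}
\STATE \textbf{Step 1:} Choose policies $\pi_1,\dots,\pi_n$, weights $w_1,\dots,w_n$, and the size function $\|\cdot\|$.
\STATE \textbf{Step 2:} Fit $\hat f\in\V_n$ with tolerance $\bar r=r$ if $\theta\le1/4$, and $\bar r=\max\{r,1/2\}$ otherwise.
\STATE \textbf{Step 3:} If $\theta\le1/4$, audit $\hat f$. If the audit fails, set $B\gets2B$ and go to line 2.
\STATE \textbf{Step 4:} Set $\V_{2n}\gets\{f\in\V_n:\|f-\hat f\|\le\beta r\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 1: Design without labels.} Pick any $f_0\in\V_n$ and run a fresh planner for $n$ episodes, ignoring the labels. Let $\tilde x_t$ be the comparison in the $t$-th of these episodes. For $h\in\F-\F$ and $t\le n+1$, define
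\begin{gather*}
\|h\|_t^2=r^2+\sum_{s<t}w_s(\tilde x_s)h(\tilde x_s)^2,\qquad U_t(x)=\max_{h\in\F-\F}\frac{|h(x)|}{\|h\|_t},\\
w_t=\min\{1,\kappa/U_t\},\qquad b_t=\frac BD\,w_tU_t^2=\frac r\kappa\min\{U_t^2,\kappa U_t\}.
\end{gather*}
Since $U_t\le1/r$, we have $0\le b_t\le1$. Show the planner $g_t=(f_0+16\beta b_t)/(17\beta)$, and let $\pi_t$ be its choice. Write $\|\cdot\|=\|\cdot\|_{n+1}$. This function is symmetric and satisfies the triangle inequality, and $\|0\|=r$.

The rest of the phase consists of \emph{batches}. A batch runs each of $\pi_1,\dots,\pi_n$ once and yields comparisons $x_t$ and labels $y_t^m$. The \emph{score} of source $m$ against $f$ in the direction of $g$ is
\[
Z_m(f,g)=\sum_{t=1}^nu_t\,(y_t^m-f(x_t)),\qquad u_t=\frac{w_t(x_t)\,(g-f)(x_t)}{\|g-f\|}.
\]

\textbf{Step 2: Robust fit.} Draw one batch. A set $S\subseteq[M]$ \emph{supports} $f\in\V_n$ if $|S|>M/2$, $|S^c|\le\bar rM$, and
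\[
\sum_{m\in S\setminus T}Z_m(f,g)\le2L\bar rM\qquad\text{for all $g\in\V_n$ and all $T\subseteq S$ with $|T|\le\bar rM$.}
\]
If no function is supported, take any $\hat f\in\V_n$. Otherwise pick a supported $f_1$. If every supported $f_2$ has $\|f_1-f_2\|\le144L\bar r$, take $\hat f=f_1$. If some supported $f_2$ is farther away, hold a run-off on a fresh batch: name the two functions $\hat f$ and $f'$ so that at least half of the sources have $Z_m(\hat f,f')\le Z_m(f',\hat f)$.

\textbf{Step 3: Retest audit.} Draw $2L$ fresh batches and group them into $L$ pairs. Let $\psi$ clip its argument to $[-L,L]$. For $g\in\V_n$, write $Z_m$ for $Z_m(\hat f,g)$ on one batch and $Z_m'$ for the same score on its partner. The audit passes if, for every $g\in\V_n$ and every batch,
\begin{equation}\label{eq:audit}
\#\{m:|Z_m|>L\}\le\theta M,\qquad
\Big|\sum_m\psi(Z_m)\Big|\le L^2rM,\qquad
\Big|\sum_m\psi(Z_m)\psi(Z_m')\Big|\le\theta M.
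\end{equation}
Only policies are repeated. The learner never needs to reproduce a comparison.

\textbf{Step 4: Nested elimination.} The sets $\V_n$ are nested and nonempty. The true function may eventually be eliminated. The analysis shows that this happens only after all surviving functions are accurate enough for the remaining episodes.

\section{Theoretical Results}\label{sec:results}

We first give the limits on any algorithm, and then the matching guarantees. The lower bounds use $H=1$, so transitions play no role in them.

\subsection{A Lower Bound for Every Profile}

\begin{theorem}[Lower bound]\label{thm:lb}
There is a two-action problem with a one-dimensional linear reward class such that the following holds. For every $K$, $M$, profile $\bw$, and algorithm, some stationary instance with profile $\bw$ has
\[
\E\Reg(K)\ge c\big(\sqrt{K/M}+\weff/\log^3(2M)\big).
\]
\end{theorem}

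The algorithm in this theorem may depend on $\bw$. Appendix~\ref{app:lb} contains the proof.

\subsection{The Price of Adaptation}

A panel is \emph{perfect} if all its budgets are zero. For $B>0$, define
\[
\Psi_B(\bw)\triangleq\max_{j\in[M]}\ \min\Big\{\frac jM\sqrt d\,\omega_{(j)},\ \Big(\frac jM\Big)^2\frac{dK}B\Big\}.
\]

\begin{theorem}[Price of adaptation]\label{thm:price}
For all $d\ge2$ and $K$, there is a class of $d$-dimensional linear rewards, with $1/K$-covering number polynomial in $K$, such that the following holds for all $M$ and $\bw$. Suppose an algorithm has expected regret at most $B$ on every instance with a perfect panel.
\begin{enumerate}
\item[(a)] Some history-dependent instance with profile $\bw$ has $\E\Reg(K)+B\ge\tilde\Omega(\min\{K,\Psi_B(\bw)\})$.
\item[(b)] If $B=\lambda\sqrt{dK/M}$ with $\lambda\ge1$, some stationary instance with profile $\bw$ has
\[
\E\Reg(K)+B\ge\tilde\Omega\Big(\min\Big\{K,\ \frac{\sqrt d}{\lambda M}\sum\nolimits_m\min\{\omega_m,\sqrt K\}\Big\}\Big).
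\]
\end{enumerate}
\end{theorem}

Take $B=\sqrt{dK/M}$ with $M\le K$, and let a fraction $\alpha$ of the sources be arbitrary. Then $\Psi_B\ge\alpha^2\sqrt{dKM}$, which exceeds $\alpha\sqrt{dK}$ by the factor $\alpha\sqrt M$. The sources in part (a) do not communicate. Each remembers only the past comparisons and its own answers. Appendix~\ref{app:price} contains the proof.

\subsection{Regret Upper Bounds}

\subsubsection{Stationary Sources}

\begin{theorem}[Adaptation to every profile]\label{thm:main}
Fix $\delta\in(0,1)$. For stationary sources with any profile, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le CL^7\big(B_0+\sqrt D\,\weff\big)=\tilde O\Big(\sqrt{\frac{dK\log N}M}+\sqrt d\,\weff+d\log N+E_P\Big).
\]
\end{theorem}

For linear rewards of fixed dimension, known transitions and $M\le K$, this matches Theorem~\ref{thm:lb} up to logarithms at every profile. Knowing the profile is therefore worth at most logarithmic factors. The factor $\sqrt d$ is also necessary in the following sense. On the class of Theorem~\ref{thm:price} with $K\ge dM$, our regret with a perfect panel is $\tilde O(\sqrt{dK/M})$. By part (b), no algorithm with that guarantee improves our bound by more than logarithms at a profile with $\wmed\le\sqrt K$ where the term $\sqrt d\,\weff$ dominates. Appendix~\ref{app:main} contains the proof.

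\begin{corollary}[Linear rewards and unknown transitions]\label{cor:linear}
Let the rewards be linear in $d_T$ features, with features and parameters of bounded norm, and let $\sigma'$ lie between two positive constants on the relevant range. Let the transitions be an unknown linear mixture of dimension $d_P$, as in Appendix~\ref{app:linear}. For stationary sources, with probability at least $1-\delta$,
\[
\Reg(K)=\tilde O\big(d_T\sqrt{K/M}+\sqrt{d_T}\,\weff+d_T^2+Hd_P\sqrt K\big).
\]
\end{corollary}

For comparison, \citet{shi2026} state $\tilde O(d_T\sqrt{K/M}+(d_T+Hd_P)\omega+Hd_P^{3/2}\sqrt K)$ for a known $\omega\ge\max_m\omega_m$. Note that $\weff\le2\max_m\omega_m$.

\subsubsection{History-Dependent Sources}

\begin{theorem}[Attaining the tradeoff]\label{thm:hist}
Fix $\delta\in(0,1)$ and $B\ge B_0$. Perform a single run of Algorithm~\ref{alg:main} with allowance $B$, always using $\bar r=r$ and omitting Step 3. For history-dependent sources with any profile, with probability at least $1-\delta$,
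\[
\Reg(K)=\tilde O\big(B+\sqrt d\,\wmed+\Psi_B(\bw)\big).
\]
\end{theorem}

The term $\Psi_B$ matches Theorem~\ref{thm:price}(a), including its dependence on $d$. The median term matches Theorem~\ref{thm:lb} in fixed dimension. Appendix~\ref{app:hist} contains the proof.

A learner that knows $\weff$ can take $B=B_0+\sqrt d\,\weff$. Since $\frac jM\min\{\omega_{(j)},\sqrt K\}\le\weff$ for every $j$, this gives $\Psi_B\le B$ and recovers the rate of Theorem~\ref{thm:main}. In fixed dimension the two kinds of sources are thus equally hard when the profile is known, and they differ polynomially when it is not.

\section{Conclusion and Future Work}

A panel of unequal sources behaves like a panel with the common budget $\weff$. With stationary sources, a learner can achieve the corresponding regret without any information about the budgets. With history-dependent sources, it must choose a point on the tradeoff $\Psi_B$.

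Three questions remain. First, our algorithm searches over the function class and over subsets of sources, and we make no claim of computational efficiency. Second, our lower bounds leave room for a better dependence on $d$ when $\wmed>\sqrt K$, or when the sources are stationary and the learner accepts larger regret on perfect panels. Third, we have not determined the tradeoff for unknown budgets that can be spent in short bursts.

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

In both lower bounds there is one state, $H=1$, and the reference policy plays action $0$. The link is $\sigma(z)=\frac12+z$ clipped to $[0,1]$. We identify a comparison with the learner's action. Any function $p$ with $p(0)=\frac12$ is induced by the reward $p-\frac12$.

Take actions $\{0,1\}$ and $q^*(1)=\frac12\pm\Delta$ with $\Delta\le\frac14$. We may reveal in advance $K$ labels from each source on action $1$, since this only helps the learner. Suppose two priors on instances with profile $\bw$, one for each sign, induce laws of these labels within total variation $1/2$. In every episode, the two probabilities of playing the wrong action then sum to at least $1/2$. Hence some instance has expected regret at least $K\Delta/4$. We give three such pairs of priors.

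\subsection{Case 1: Sampling Noise}
Use a perfect panel and $\Delta=1/(8\sqrt{KM})$. The KL divergence is at most $32\Delta^2KM=1/2$, so Pinsker's inequality gives total variation at most $1/2$. The regret is at least $c\sqrt{K/M}$.

\subsection{Case 2: A Split Panel}
Let $\Delta=\wmed/(4K)$. Under both signs, let $\lceil M/2\rceil$ sources use $\frac12+\Delta$ and the others use $\frac12-\Delta$. The two laws are equal. At most $\lceil M/2\rceil$ sources err, each by $2\Delta$, so both instances have profile $\bw$. The regret is at least $c\,\wmed$.

\subsection{Case 3: A Minority Hidden in the Noise}
Fix $j$ with $\omega_{(j)}>0$, and set
\[
\alpha=\frac j{16M},\qquad b=\frac{\min\{\omega_{(j)},\sqrt K\}}{4K},\qquad l=\lceil\log_2(8M)\rceil,\qquad\Delta=\frac{\alpha b}{l^2}.
\]
Markov's polynomial inequality states that $\max|P'|\le(l^2/b)\max|P|$ on $[-b,b]$ when $\deg P\le l$. So the functional $P\mapsto P(\Delta)-P(-\Delta)$ has norm at most $2\alpha$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\lambda^+-\lambda^-$ on $[-b,b]$ whose two parts have combined mass at most $2\alpha$. The functional vanishes on constants, so the parts have equal mass $a\le\alpha$. The probability measures
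\[
\mu_+=\frac{\delta_\Delta+\lambda^-}{1+a},\qquad\mu_-=\frac{\delta_{-\Delta}+\lambda^+}{1+a}
\]
therefore have the same first $l$ moments.

Under sign $\pm$, let each source independently draw $\vartheta\sim\mu_\pm$ and use $\frac12+\vartheta$ throughout. Write its labels as signs $z\in\{\pm1\}^K$. Their density relative to the uniform law is $\sum_{I\subseteq[K]}\E[(2\vartheta)^{|I|}]\prod_{k\in I}z_k$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{i>l}(4b^2K)^i\le\frac43\,4^{-l}$. The total variation is thus at most $2^{-l}$ for one source and at most $1/8$ for the panel.

Under each prior, more than $j$ sources err with probability at most $\alpha M/j=1/16$. Condition on the complement. The total variation is now at most $1/4$. Each error is at most $2b\le\omega_{(j)}/K$, so all remaining instances have profile $\bw$. The regret is at least $c\,l^{-2}\frac jM\min\{\omega_{(j)},\sqrt K\}$. Finally, by the harmonic sum,
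\begin{equation}\label{eq:harmonic}
\frac1M\sum_m\min\{\omega_m,\sqrt K\}\le(1+\log M)\max_j\frac jM\min\{\omega_{(j)},\sqrt K\}.
\end{equation}
Taking the best $j$ and the largest of the three cases proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\subsection{Step 1: The Instances}

We use nearly orthogonal features, as in \citet{lattimore2020}. Let $\rho^2=\min\{1,5\log(32K)/(d-1)\}$. There are unit vectors $\phi_1,\dots,\phi_{32K}\in\mathbb R^{d-1}$ with $|\langle\phi_a,\phi_i\rangle|\le\rho$ for $a\ne i$. For $\rho=1$ this is trivial. Otherwise, normalized random sign vectors work, by Hoeffding's inequality and a union bound. Put $\phi_0=0$.

There are \emph{risky} actions $0,\dots,32K$ and one \emph{safe} action. For $\Delta\in(0,\frac14]$ and $0\le i\le32K$, define
\[
q_{\Delta,i}(a)=\tfrac12+\Delta\langle\phi_a,\phi_i\rangle,\qquad q_{\Delta,i}(\mathrm{safe})=\tfrac12+\tfrac\Delta2.
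\]
The rewards are linear in dimension $d$, and the class has $1/K$-covering number $O(K^2)$.

Fix $j$ with $\omega_{(j)}>0$. Let $\alpha=j/(16M)$ and $\eta=\Delta\rho$. We will choose $\Delta$ so that
\begin{equation}\label{eq:etacond}
\eta/\alpha\le\omega_{(j)}/(8K)\le1/8.
\end{equation}
Our goal is $\E\Reg(K)+B\ge K\Delta/32$, so we may assume $B\le K\Delta/32$. Then $n=\lfloor16B/\Delta\rfloor\le K/2$.

Let $\mathbb P_0$ be the law of the interaction under $q_{\Delta,0}$ with a perfect panel. Each risky action costs $\Delta/2$, so more than $n$ are played with probability at most $1/8$. Also, some $i\ge1$ is ever played with probability at most $1/32$. Let $E$ be the event that at most $n$ risky actions are played and $i$ is never played. Then $\mathbb P_0(E)\ge3/4$. Stop the transcript when the learner selects $i$ or its $(n+1)$-th risky action, before the labels arrive. The stopped transcript determines $E$.

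Let $\mathbb P_1$ be the law under $q_{\Delta,i}$ when each source is independently a \emph{masker} with probability $\alpha$ and is perfect otherwise. Maskers, defined below, have budget $\omega_{(j)}$ and are exact on the safe action and on $i$. Suppose the stopped transcripts are within total variation $1/4$. Then $\mathbb P_1(E)\ge1/2$, and there are more than $j$ maskers with probability at most $1/16$. So for some fixed set of at most $j$ maskers, $E$ has probability at least $7/16$. On $E$ the safe action is played at least $K/2$ times, each at cost $\Delta/2$. This instance has profile $\bw$ and expected regret at least $K\Delta/10$, as required.

It remains to bound the total variation. Let $a_t$ be the $t$-th risky action and $\eta_t=\Delta\langle\phi_{a_t},\phi_i\rangle$. Before stopping, $|\eta_t|\le\eta$. Under $\mathbb P_0$ all risky labels are fair coins. Note that $n\eta^2\le16B\Delta\rho^2$.

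\subsection{Step 2: History-Dependent Maskers}

For a given source, write its risky labels as signs $z_t$. Let $\ell_t=\prod_{s\le t}(1+2\eta_sz_s)$ be the likelihood ratio of a perfect source to fair coins. Before stopping, and as long as $\max_{s<t}\ell_s\le1+\alpha/2$, a masker answers the $t$-th risky action with probability
\[
\frac12-\eta_t\,\frac{(1-\alpha)\ell_{t-1}}{1-(1-\alpha)\ell_{t-1}}.
\]
Afterwards it is exact. The denominator is at least $\alpha/2$, so its error is at most $2\eta/\alpha$. By \eqref{eq:etacond}, the probability is valid and the budget holds.

By induction, the masker's likelihood ratio is $\ell_t'=(1-(1-\alpha)\ell_t)/\alpha$ while this rule is in use. Hence $(1-\alpha)\ell_t+\alpha\ell_t'=1$. The likelihood ratio of a stopped transcript is the product of these mixtures over the sources. So $\mathbb P_0$ and $\mathbb P_1$ agree on every stopped transcript in which no source has $\ell_t>1+\alpha/2$. We have $\log\ell_t\le2\sum_{s\le t}\eta_sz_s$ and $\log(1+\alpha/2)\ge\alpha/3$. The maximal Azuma inequality under $\mathbb P_0$ therefore bounds the total variation by $M\exp(-\alpha^2/(72n\eta^2))$. This is at most $1/4$, and \eqref{eq:etacond} holds, for
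\[
\Delta=c\min\Big\{1,\ \frac{\alpha\,\omega_{(j)}}{K\rho},\ \frac{\alpha^2}{B\rho^2\log(2M)}\Big\}.
\]
Since $\rho^{-2}=\tilde\Omega(d)$, maximizing over $j$ proves part (a).

\subsection{Step 3: Stationary Maskers}

Now a masker uses $\frac12+(1-1/\alpha)\Delta\langle\phi_a,\phi_i\rangle$ on each risky $a\ne i$. Its error is at most $\eta/\alpha$. The likelihood factorizes over sources, so their types remain independent given the transcript. For one source, let $\alpha\chi_t$ be the posterior probability under $\mathbb P_1$ that it is a masker after $t$ risky labels, frozen at the stopping time. Then $\chi_t$ is a martingale with $\chi_0=1$.

Given the past, the $t$-th risky label has mean $\bar p_t=\frac12+\eta_t(1-\chi_{t-1})\in[\frac14,\frac34]$. The masker's mean differs from $\bar p_t$ by at most $\eta/\alpha$. By Bayes' rule,
\[
\E[\chi_t^2\mid\text{past}]\le\chi_{t-1}^2\Big(1+\frac{\eta^2/\alpha^2}{\bar p_t(1-\bar p_t)}\Big)\le\chi_{t-1}^2\Big(1+\frac{6\eta^2}{\alpha^2}\Big).
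\]
If $6n\eta^2\le\alpha^2$, this gives $\E(\chi_t-1)^2\le12n\eta^2/\alpha^2$ for $t\le n$. Now use the chain rule and $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\|\mathrm{Ber}(\frac12))\le4x^2$. The stopped transcripts satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le48Mn^2\eta^4/\alpha^2$. By Pinsker's inequality, all requirements hold for
\[
\Delta=c\min\Big\{1,\ \frac{\alpha\,\omega_{(j)}}{K\rho},\ \frac{\alpha\min\{\alpha,M^{-1/2}\}}{B\rho^2}\Big\}.
\]
For $j\ge\sqrt M$ and $B=\lambda\sqrt{dK/M}$, this yields
\[
\E\Reg(K)+B\ge\tilde\Omega\Big(\min\Big\{K,\ \frac{j\sqrt d}{\lambda M}\min\{\omega_{(j)},\sqrt K\}\Big\}\Big).
\]
For $j<\sqrt M$ the same holds because $B\ge\frac jM\sqrt{dK}$. Part (b) follows from \eqref{eq:harmonic}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Step A controls the design, Step B the fit, and Step C the audit. Step D converts these into a regret bound. Only Step C uses stationarity.

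A phase $n$ starts after at least $n-1$ episodes, so $n\le K$. For the analysis we let the last phase finish, with \eqref{eq:budget} still in force, and count only the regret of the first $K$ episodes. The parameters satisfy
\begin{equation}\label{eq:params}
r\ge v\ge2\sqrt{\Lambda/M},\qquad r^2\ge1/K,\qquad\kappa r=B/n,\qquad\kappa/r=D/B\le1/(200\Lambda).
\end{equation}
``With high probability'' means with conditional failure probability at most $CKMLe^{-cL}$. No constant $c$ or $C$ depends on $C_0$. Each phase uses the planner's guarantee and a constant number of such events, and there are at most $K$ phases. For large $C_0$, all of these events therefore hold with probability at least $1-\delta$.

We use the following standard fact, which follows from Markov's inequality and the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.
\begin{quote}
(M) If $X_1,\dots,X_n\in[0,b]$ are adapted, then with probability at least $1-2e^{-x}$, each of $\sum_tX_t$ and $\sum_t\E[X_t\mid\text{past}]$ is at most twice the other plus $2bx$.
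\end{quote}

\subsection{Step A: The Design}

\begin{lemma}[Design inequality]\label{lem:design}
On the planner's event, with high probability, every policy $\pi$ satisfies
\[
16\beta\,\nu_\pi(b_{n+1})+\frac1n\sum_t\gap_{f_0}(\pi_t)\le\gap_{f_0}(\pi)+\frac{65\beta B}n.
\]
\end{lemma}

\begin{proof}
Let $z_t=w_t(\tilde x_t)U_t(\tilde x_t)^2\le\kappa/r\le1$, and let $h_t$ attain $U_t(\tilde x_t)$. We first show $\sum_tz_t\le D$ by the counting argument of \citet{russo2013}. Terms with $z_t\le1/K$ contribute at most $1$. For the other terms, \eqref{eq:params} implies that $w_t(\tilde x_t)$, $|h_t(\tilde x_t)|$ and $z_t$ all lie in $(1/K,1]$. Split these terms into $\lceil\log_2K\rceil^3$ groups, in each of which the three numbers lie in intervals $(w,2w]$, $(e,2e]$ and $(z,2z]$ with $e\ge1/K$.

For $t$ in a group, the sum of $h_t(\tilde x_s)^2$ over earlier members $s$ is at most $\|h_t\|_t^2/w\le8e^2/z$. Process the group in order, and put $\tilde x_t$ in the first bucket on which the sum of $h_t^2$ is at most $e^2$. At most $8/z+1\le9/z$ buckets are used. Each holds at most $d$ points, by the definition of $d$. The group thus contributes at most $18d$, and $\sum_tz_t\le D$.

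Hence $\sum_tb_t(\tilde x_t)\le B$, and (M) gives $\sum_t\nu_{\pi_t}(b_t)\le2B+2L\le3B$. Since $b_{n+1}\le b_t$ and $E_P\le B$, the planner's guarantee yields
\[
n\,\nu_\pi(f_0+16\beta b_{n+1})\le\sum_t\nu_{\pi_t}(f_0)+48\beta B+17\beta B.\qedhere
\]
\end{proof}

For a batch, let $Q(h)=\sum_tw_t(x_t)h(x_t)^2$. Its mean given Step 1 is $\bar Q(h)=\sum_t\nu_{\pi_t}(w_th^2)$.

\begin{lemma}[Batches resemble the design]\label{lem:norm}
With high probability, for all $h\in\F-\F$ and all batches of the phase, $\bar Q(h)\le3\|h\|^2$ and $Q(h)\le5\|h\|^2$. If $\|h\|\ge2r$, then also $\bar Q(h)\ge\|h\|^2/3$ and $Q(h)\ge\|h\|^2/6$.
\end{lemma}

\begin{proof}
For all $t$ and $x$, we have $w_t(x)h(x)^2\le(\kappa/r)\|h\|_t^2\le\|h\|^2/(200\Lambda)$. Apply (M), with $x=\Lambda$, to $\min\{w_t(\tilde x_t)h(\tilde x_t)^2,a/(200\Lambda)\}$. Take a union bound over $h$ and over $a=2^ir^2$ with $0\le i\le\lceil\log_2(1+K^2)\rceil$. One such $a$ satisfies $\|h\|^2\le a<2\|h\|^2$, and for it the truncation is inactive at every $t$ and $x$. So each of $\|h\|^2-r^2$ and $\bar Q(h)$ is at most twice the other plus $\|h\|^2/50$. Conditionally on Step 1, (M) gives the same relation between $\bar Q(h)$ and $Q(h)$. The four bounds follow.
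\end{proof}

We record what this implies for the scores. Always $|u_t|\le\kappa$. Condition on the comparisons of a batch, which are generated independently of the labels, and assume the conclusion of Lemma~\ref{lem:norm}. Then $\sum_tu_t^2\le5$. Write $Z_m(f,g)=a_m+\xi_m$, where $\xi_m=\sum_tu_t(y_t^m-p_t^m(x_t))$. Cauchy--Schwarz and the Azuma--Hoeffding inequality give, for each fixed nonempty $T\subseteq[M]$,
\begin{equation}\label{eq:score}
|a_m|\le5\|f-q^*\|+\sqrt{5n}\,\epsilon_m,\qquad
\Pr\Big(\Big|\sum_{m\in T}\xi_m\Big|>x\Big)\le2e^{-2x^2/(5|T|)}.
\end{equation}
The term $5\|f-q^*\|$ can be dropped when $f=q^*$. Also, for every $m$,
\begin{equation}\label{eq:identity}
Z_m(f,g)+Z_m(g,f)=\frac{Q(g-f)}{\|g-f\|}\ge\frac{\|g-f\|}6\qquad\text{if }\|g-f\|\ge2r.
\end{equation}

\subsection{Step B: The Robust Fit}

Fix a nonrandom set $G\subseteq[M]$ with $|G|>M/2$. Put $\alpha=|G^c|/M$ and $\epsilon_G=\frac1M\sum_{m\in G}\epsilon_m$.

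\begin{lemma}[Accuracy of the fit]\label{lem:fit}
Suppose $q^*\in\V_n$ and $\bar r\ge\max\{r,\alpha,\sqrt n\,\epsilon_G,\sqrt n\,\emed\}$. Then, with high probability, $\|\hat f-q^*\|\le CL\bar r$.
\end{lemma}

\begin{proof}
Consider the scores $Z_m(q^*,g)$. By \eqref{eq:score} and a union bound, with high probability, for all $g$ and all $T\subseteq[M]$,
\[
\Big|\sum_{m\in G}\xi_m\Big|\le\sqrt{2.5M\Lambda}\le vM,\qquad
\Big|\sum_{m\in T}\xi_m\Big|\le\sqrt{2.5|T|(|T|\log(2M)+\Lambda)}\le L|T|+vM.
\]
For $T\subseteq G$ with $|T|\le\bar rM$, it follows that $\sum_{m\in G\setminus T}Z_m(q^*,g)\le(\sqrt5+2+L)\bar rM\le2L\bar rM$. So $G$ supports $q^*$.

Call $f$ and $g$ \emph{close} if $\|f-g\|\le144L\bar r$. Suppose $S$ supports $f$, $S'$ supports $g$, and $|S\cap S'|\ge M/6$. Both $S\setminus S'$ and $S'\setminus S$ have size at most $\bar rM$, so
\[
\sum_{m\in S\cap S'}\big(Z_m(f,g)+Z_m(g,f)\big)\le4L\bar rM.
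\]
By \eqref{eq:identity}, $f$ and $g$ are close. Among any three sets of size greater than $M/2$, two share at least $M/6$ elements. So among any three supported functions, two are close. If $\bar r\le1/3$, any two are close.

If there is no run-off, $\hat f$ is close to $q^*$. Otherwise $\bar r>1/3$, and $q^*$ is close to $\hat f$ or to $f'$. Assume the latter. On the run-off batch, with high probability, $|\xi_m|\le L$ for all $m$. Some source with $\epsilon_m\le\emed$ has $Z_m(\hat f,f')\le Z_m(f',\hat f)$. For this source, \eqref{eq:identity} and \eqref{eq:score} give
\[
\|\hat f-f'\|/12\le Z_m(f',\hat f)\le720L\bar r+\sqrt5\,\bar r+L\le CL\bar r.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Step C: The Retest Audit}

Let $\varphi=\frac1M\sum_m\min\{\omega_m/\sqrt K,1\}$.

\begin{lemma}[Completeness]\label{lem:complete}
Suppose the sources are stationary, $\varphi\le v$, and $\|\hat f-q^*\|\le CLr$. Then the audit passes with high probability.
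\end{lemma}

\begin{proof}
Condition on the comparisons in all audit batches, and fix $g$. The scores are now independent across sources and across batches. By \eqref{eq:score}, both $\Pr(|\xi_m|>L/2)$ and $|\E\psi(\xi_m)|=|\E[\psi(\xi_m)-\xi_m]|$ are at most $1/M\le v$. Set $c_m=CLr+L\min\{\omega_m/\sqrt K,1\}$, with $C$ large enough that $c_m\ge\min\{|a_m|,L\}+v$. Since $\psi$ is $1$-Lipschitz and bounded by $L$,
\[
|\E\psi(Z_m)|\le c_m,\qquad\Pr(|Z_m|>L)\le4c_m^2/L^2+v.
\]
Moreover, $\sum_mc_m\le CLrM$ and $\sum_mc_m^2\le CL^2(r^2+v)M$.

The three sums in \eqref{eq:audit} have terms bounded by $1$, $L$ and $L^2$. By Hoeffding's inequality, each deviates from its mean by at most this bound times $\sqrt{2M\Lambda}\le vM$, except with probability $2e^{-\Lambda}$. Take a union bound over $g$ and the batches. The three statistics are then at most $C(r^2+v)M$, $CLrM$ and $CL^2(r^2+v)M$. For large $C_0$ these are below the thresholds.
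\end{proof}

For soundness we cannot condition on the comparisons, because a fixed function can take arbitrary values on a fixed list of distinct points. Without conditioning, the scores of different sources are dependent. The next lemma allows arbitrary dependence between coordinates.

\begin{lemma}[A repeated bias is visible]\label{lem:anti}
Let $X_1,\dots,X_n$ be independent random vectors of Euclidean length at most $b$. Let $Z=\sum_tX_t$, $\mu=\E Z$, and let $Z'$ be an independent copy of $Z$. If $|\mu|\ge b>0$, then $\Pr(|\langle Z,Z'\rangle|\ge|\mu|^2/2)\ge c$.
\end{lemma}

\begin{proof}
Put $Y_t=X_t-\E X_t$, $Y=\sum_tY_t$, $\Sigma=\E YY^\top$ and $W=\langle Z,Z'\rangle$. Then $|Y_t|\le2b$ and
\[
V^2\triangleq\E W^2=|\mu|^4+2\mu^\top\Sigma\mu+\tr\Sigma^2.
\]
In particular, $b^2\le|\mu|^2\le V$ and $\|\Sigma\|_{\mathrm{op}}\le V$. For any matrix $A$, expanding the fourth power gives
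\begin{equation}\label{eq:fourth}
\E|AY|^4\le3(\E|AY|^2)^2+\sum_t\E|AY_t|^4.
\end{equation}
With $A=\mu^\top$, this yields $\E\langle\mu,Y\rangle^4\le3V^4+4b^2|\mu|^2\mu^\top\Sigma\mu\le7V^4$. Next,
\[
J\triangleq\sum_t\E(Y_t^\top\Sigma Y_t)^2\le4b^2\|\Sigma\|_{\mathrm{op}}\tr\Sigma^2\le4V^4,\qquad
\sum_{s,t}\E\langle Y_s,Y_t'\rangle^4\le16b^4\tr\Sigma^2\le16V^4.
\]
Apply \eqref{eq:fourth} to $Y'$ given $Y$, and then to $Y$ in each resulting term:
\[
\E\langle Y,Y'\rangle^4\le3\E(Y^\top\Sigma Y)^2+\sum_t\E\langle Y,Y_t'\rangle^4\le3(3V^4+J)+(3J+16V^4)\le49V^4.
\]
Since $W=|\mu|^2+\langle\mu,Y\rangle+\langle\mu,Y'\rangle+\langle Y,Y'\rangle$, Minkowski's inequality gives $\E W^4\le(7V)^4$. By the Paley--Zygmund inequality, $\Pr(W^2\ge V^2/4)\ge\frac9{16}7^{-4}$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose the sources are stationary, $q^*\in\V_n$, $\theta\le1/4$, $\alpha v\le r^2$ and $\sqrt n\,\epsilon_G\le r$. Then, with high probability, either the audit fails or $\|\hat f-q^*\|\le CL^4r$.
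\end{lemma}

Lemma~\ref{lem:fit} with $\bar r=r$ requires $\alpha\le r$. The weaker condition $\alpha v\le r^2$ is what the audit gains.

\begin{proof}
Condition on everything before the audit. Let $h=q^*-\hat f$, and assume $\|h\|\ge2r$, since otherwise we are done. We use only the direction $g=q^*$. By stationarity, the audit batches are i.i.d., and the pairs $(x_t,(y_t^m)_m)$ within a batch are independent over $t$. Let $\mu_m=\E Z_m$, where the expectation includes the comparisons. Since $\sum_t\E u_t^2\le3$ by Lemma~\ref{lem:norm},
\begin{equation}\label{eq:mean}
\mu_m=\frac{\bar Q(h)}{\|h\|}+\sum_t\E\big[u_t(p^m-q^*)(x_t)\big]\ge\frac{\|h\|}3-\sqrt{3n}\,\epsilon_m.
\end{equation}
Each $Z_m$ has variance at most $3$, and its summands are bounded by $\kappa\le r\le1$. By Bernstein's inequality, with high probability, $|Z_m-\mu_m|\le L$ for all $m$ and all audit batches.

Define the set $S=\{m:|\mu_m|\le2L\}$, which does not depend on the audit data. Apply Lemma~\ref{lem:anti} to the vector $(Z_m)_{m\in S}$ with $b=\kappa\sqrt M$, and to the scalar $\sum_{m\in S}Z_m$ with $b=\kappa M$. The $L$ pairs are independent. So, except with probability $2(1-c)^L$,
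\begin{equation}\label{eq:visible}
\sum_{m\in S}\mu_m^2\le\kappa^2M+2\max_{\text{pairs}}\Big|\sum_{m\in S}Z_mZ_m'\Big|,\qquad
\Big|\sum_{m\in S}\mu_m\Big|\le\kappa M+\sqrt2\max_{\text{batches}}\Big|\sum_{m\in S}Z_m\Big|.
\end{equation}

Suppose these events hold and the audit passes. A source outside $S$ has $|Z_m|>L$, so $|S^c|\le\theta M\le M/4$. A source in $S$ has $|Z_m|\le3L$. The unclipped sums over $S$ and the clipped sums over $[M]$ differ only at sources with a score larger than $L$ in absolute value. Each batch has at most $\theta M$ such sources. Using $\theta\le2L^3r$, we obtain
\[
\Big|\sum_{m\in S}Z_mZ_m'\Big|\le\theta M+20L^2\theta M,\qquad
\Big|\sum_{m\in S}Z_m\Big|\le L^2rM+4L\theta M\le9L^4rM.
\]
Since $\kappa^2\le r^2\le\theta$, \eqref{eq:visible} gives $\sum_{m\in S}\mu_m^2\le CL^2\theta M$ and $|\sum_{m\in S}\mu_m|\le CL^4rM$.

Now sum \eqref{eq:mean} over $S\cap G$, which has at least $M/4$ elements, and apply Cauchy--Schwarz on $S\setminus G$:
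\[
\frac{M\|h\|}{12}\le\Big|\sum_{m\in S}\mu_m\Big|+\sum_{m\in S\setminus G}|\mu_m|+\sqrt{3n}\,M\epsilon_G
\le CM\big(L^4r+L\sqrt{\alpha\theta}\big).
\]
Finally, $\alpha\theta=L^3(\alpha v+\alpha r^2)\le2L^3r^2$.
\end{proof}

\subsection{Step D: The Regret of a Run}

Given $R\ge0$, call a phase \emph{early} if $B/n\ge R/K$.

\begin{lemma}[Regret of a run]\label{lem:run}
Suppose the conclusion of Lemma~\ref{lem:design} holds in every phase of a run, and $q^*$ is not eliminated in any early phase. If the run contains $K'$ of the $K$ episodes, its regret is at most $CL^7B+81\beta RK'/K$.
\end{lemma}

\begin{proof}
Let $\gamma_n=81\beta B/n$. We claim that
\begin{equation}\label{eq:gap}
\gap_f(\pi)\le2\gap_g(\pi)+\gamma_n\qquad\text{for all $f,g\in\V_n$ and all $\pi$.}
\end{equation}
This holds for $n=1$ because $\gamma_1\ge1$. Assume it holds for $n$, and let $f,g\in\V_{2n}$. The definition of $b_t$ gives $rU_{n+1}\le b_{n+1}+r\kappa$. Hence $|f-g|\le2\beta rU_{n+1}\le2\beta(b_{n+1}+B/n)$ pointwise. By Lemma~\ref{lem:design} and the induction hypothesis, every $\pi$ satisfies
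\[
8\nu_\pi(|f-g|)\le\gap_{f_0}(\pi)+\gamma_n\le2\min\{\gap_f(\pi),\gap_g(\pi)\}+2\gamma_n.
\]
Let $\pi_f$ be optimal for $f$. Then
\[
\gap_f(\pi)\le\gap_g(\pi)+\nu_\pi(|f-g|)+\nu_{\pi_f}(|f-g|)\le\tfrac54\gap_g(\pi)+\gamma_n/2,
\]
which proves \eqref{eq:gap} for $2n$.

Let $n^*$ be the first phase that is not early, or $\infty$ if there is none. In phase $n$, both $q^*$ and $f_0$ lie in $\V_{\min\{n,n^*\}}$. So \eqref{eq:gap} gives
\[
\gap_{q^*}(\pi_t)\le2\gap_{f_0}(\pi_t)+\gamma_n+81\beta R/K.
\]
Lemma~\ref{lem:design}, with $\pi$ optimal for $f_0$, gives $\sum_t\gap_{f_0}(\pi_t)\le n\gamma_n$. A phase plays the list $\pi_1,\dots,\pi_n$ at most $2L+3$ times, and a run has at most $L$ phases. Summing proves the lemma.
\end{proof}

\subsection{Conclusion}

Take $G=\{m:\omega_m\le\max\{\sqrt K,\wmed\}\}$ and $R=\sqrt D\,\weff$. Then
\[
|G|>M/2,\qquad\alpha\le\varphi\le\weff/\sqrt K,\qquad\max\{\epsilon_G,\emed\}\le\weff/K.
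\]
In an early phase,
\[
r=\frac Bn\sqrt{\frac nD}\ge\sqrt n\max\{\epsilon_G,\emed\},\qquad
\frac{r^2}v=\frac Bn\sqrt{\frac KD}\ge\frac{\weff}{\sqrt K}\ge\alpha.
\]
Suppose such a phase has $q^*\in\V_n$ and reaches Step 4. If $\theta\le1/4$, the audit passed, and Lemma~\ref{lem:sound} gives $\|\hat f-q^*\|\le CL^4r$. If $\theta>1/4$, then $\bar r\ge1/2\ge\alpha$. Also $\bar r\le4L^3r$, because $r\le1/2$ implies $1/4<\theta\le2L^3r$. Lemma~\ref{lem:fit} then gives the same bound. Since $CL^4\le\beta$, the function $q^*$ survives. So Lemma~\ref{lem:run} applies to every run.

Now consider a run with $B\ge R$. All its phases are early, and $\alpha\le\varphi\le v\le r$. Whenever an audit takes place, Lemma~\ref{lem:fit} gives $\|\hat f-q^*\|\le CLr$, so the audit passes by Lemma~\ref{lem:complete}. This run is therefore the last. The allowances of all runs sum to at most $2B_0+4R$. Summing Lemma~\ref{lem:run} over the runs gives $\Reg(K)\le CL^7(B_0+R)$.\qed

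\section{Proof of Theorem~\ref{thm:hist}}\label{app:hist}

Let $\Psi$ be the quantity $\sqrt d\,\wmed+\Psi_B(\bw)$ with $D$ in place of $d$, and let $R=(1+\log M)\Psi$. Let $j_0$ be the largest integer $0\le j<M/2$ with $(j/M)^2DK/B\le\Psi$. Let $G$ omit the $j_0$ sources with the largest budgets, so that $\alpha=j_0/M$.

For $j>j_0$ we have $\frac jM\sqrt D\,\omega_{(j)}\le\Psi$. If $j\ge M/2$, this follows from $\omega_{(j)}\le\wmed$. If $j<M/2$, the second entry of the minimum defining $\Psi$ exceeds $\Psi$, so the first entry is at most $\Psi$. Summing over $j$ gives $\max\{\epsilon_G,\emed\}\le R/(K\sqrt D)$.

In an early phase, therefore, $r\ge\sqrt n\max\{\epsilon_G,\emed\}$ and $r^2=\frac Bn\cdot\frac BD\ge\frac{\Psi B}{DK}\ge\alpha^2$. By Lemma~\ref{lem:fit}, $q^*$ survives every early phase. Lemma~\ref{lem:run} gives $\Reg(K)\le CL^7(B+R)$.\qed

\section{Specialization to Linear Function Approximation}\label{app:linear}

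Under the assumptions of Corollary~\ref{cor:linear}, a $1/K$-cover has $\log N=\tilde O(d_T)$ by a volume argument. The generalized linear class has eluder dimension $\tilde O(d_T)$ \citep{russo2013}. It remains to bound $E_P$.

In a linear mixture model, the transition at step $i$ is $P_i^*(s'\mid s,a)=\langle\phi(s,a,s'),\vartheta_i^*\rangle$. The features are known, $|\vartheta_i^*|=O(\sqrt{d_P})$, and $|\sum_{s'}\phi(s,a,s')V(s')|\le1$ for all $[0,1]$-valued $V$. We use value-targeted regression \citep{ayoub2020}. For each step $i$, keep a ridge estimate with regularizer $1$ and Gram matrix $\Sigma_{t,i}$, and a confidence ellipsoid of radius $\varrho=O(\sqrt{d_P\log(KH/\delta)})$. In episode $t$, maximize the expectation of $g_t$ jointly over policies and over valid kernels whose parameters $\vartheta_{t,i}$ lie in the ellipsoids.

Generate the learner's rollout first and the reference rollout second. At each transition from $(s,a)$ at step $i$, let $V(s')$ be the expectation of $g_t$ under the chosen kernel and policies, given the episode so far and the next state $s'$. Record the feature $\Phi=\sum_{s'}\phi(s,a,s')V(s')$, and record as response the value of $V$ at the realized next state. The response lies in $[0,1]$ and has conditional mean $\langle\Phi,\vartheta_i^*\rangle$. By \citet[Theorem 2]{abbasi2011}, for such responses and predictable features of length at most $1$, all the ellipsoids contain the true parameters with probability at least $1-\delta/(4K)$.

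On this event, optimism and telescoping along the two rollouts give
\[
\max_\pi\nu_\pi(g_t)-\nu_{\pi_t}(g_t)\le\E\Big[\sum\langle\Phi,\vartheta_{t,i}-\vartheta_i^*\rangle\Bigm|\text{past}\Big]\le2\varrho\,\E\Big[\sum|\Sigma_{t,i}^{-1/2}\Phi|\Bigm|\text{past}\Big],
\]
where the sums run over the transitions of the episode. Each step receives two features per episode, so $\Sigma_{t+1,i}\preceq3\Sigma_{t,i}$. For each $i$, the sum of $|\Sigma_{t,i}^{-1/2}\Phi|^2$ over all episodes is thus at most $3\log\det\Sigma_{n+1,i}\le3d_P\log(1+2K)$. Cauchy--Schwarz and (M) give $E_P=\tilde O(Hd_P\sqrt K)$. Substituting into Theorem~\ref{thm:main} proves the corollary.\qed

\end{document}
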